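\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\UpDown}{\texttt{UpDown}}

\title{Linear Lower Bounds for Particle Shooting in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shooting formulation of Vialard, Kwitt, Wei and Niethammer describes the weights of a continuous-depth network by the initial states of $K$ particles, with $K$ meant to be far below the sample size $n$. We prove worst-case lower bounds that are linear in $n$, even when the optimal weights are wanted only up to an $L^2$ error independent of $n$. For the scalar ReLU model with a loss weight of order $n^3$, we construct training sets on which any $(1-\eta)n$ particles, with arbitrary positions and momenta, miss the optimal weights by a fixed relative error and the optimal objective by a fixed factor. Here $\eta>0$ is arbitrary. In every dimension $d$, we show that describing the optimal weights to a small constant error takes more than $nd$ bits, or more than $(1-\eta)nd$ real parameters if these depend continuously on the labels. This holds, for suitable inputs and a large loss weight, for the affine ReLU model, for the ReLU \UpDown\ model with a fixed generic input map, and for the affine model with the analytic activation GELU. The counts of particles and of continuous parameters are optimal up to $\eta$.
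\end{abstract}

\section{Introduction}

Training a continuous-depth network \cite{chen} with weight decay is an optimal control problem. Given samples $(\x_i,\y_i)\in\R^d\times\R^d$, one looks for a weight trajectory $\theta$ on $[0,1]$ that minimizes
\begin{equation}\label{energy}
\E(\theta)=\frac12\int_0^1|\theta(t)|^2\ud t+\gamma\sum_{i=1}^n|F_\theta(\x_i)-\y_i|^2 ,
\end{equation}
where $F_\theta$ is the input--output map. By the maximum principle, a minimizer is generated by a Hamiltonian system of $n$ particles, one for each sample. Vialard et al.\ \cite{shooting} replace these by $K\ll n$ free particles and train their initial positions and momenta. Their stated purpose is to avoid a parameterization that grows linearly with $n$. They leave open how many particles are needed, and how well the optimal trajectory can be recovered.

We study how far this reduction can go. The natural first guess is that it can go very far, provided a small error in the weights is tolerated. Indeed, the maps $F_\theta$ of bounded energy are equicontinuous, so the \emph{predictions} on a bounded set can be stored to constant accuracy in a constant number of bits. Memorization bounds do not contradict the guess. In our ReLU examples the label vectors differ from each other by $O(n^{-2})$ in each entry, and a constant perturbation of the weights moves the outputs by much more than that.

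The guess is nevertheless wrong. As the bias moves the samples past the nonlinearity, the network can treat them one after another, and a tiny detail of each label becomes an oscillation of constant amplitude in the weights. An approximation of the weights has to reproduce most of these oscillations.

We make three \textbf{contributions}:
1) For the scalar ReLU model we show that $(1-\eta)n$ particles can be necessary at constant error, with no restriction on their initial conditions;
2) In every dimension, for the affine and \UpDown\ models with ReLU, we prove a linear lower bound for every continuous or finite-precision description of the optimal weights;
3) We prove the same bound for the affine GELU model, so an analytic activation does not remove the obstruction.
All three concern worst-case data and a loss weight $\gamma$ that grows with $n$.

\section{Related work}

\textbf{Shooting and representer theorems.}
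The exact description by $n$ particles appears in \cite{shooting} and, for kernel vector fields, in the work of Owhadi \cite{owhadi}. Bonnet et al.\ \cite{bonnet} study the mean-field optimality conditions and prove uniqueness and regularity under strong regularization. We know of no published lower bound on the number of particles that grows with $n$ at constant error.

\textbf{Memorization and interpolation.}
Sontag \cite{sontag} and Vardi et al.\ \cite{vardi} bound the numbers of parameters and bits needed to fit $n$ labels. \'Alvarez-L\'opez et al.\ \cite{alvarez} give widths and switching counts that suffice for interpolation by neural ODEs, and Cheng et al.\ \cite{cheng} characterize the minimal cost of realizing a map as a flow. These results concern networks that fit their target. Our bounds also apply to approximations of the optimal weights that fit the labels badly.

\textbf{Complexity of geodesics.}
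Le Donne and Z\"ust \cite{ledonne} show that every path can be approximated by projections of geodesics of free Carnot groups of large step. This is the closest geometric precedent, but it is qualitative and concerns free nilpotent systems. Gl\"uckstad et al.\ \cite{gluckstad} recover iterated integrals of a control from a neural flow whose dimension grows with their order. We keep the architecture fixed and count the information in the optimal control as $n$ grows.

\textbf{Borrowed techniques.}
We read ReLU weights from second derivatives, as in Savarese et al.\ \cite{savarese}, and count oscillations of a sawtooth, as in Telgarsky \cite{telgarsky}. Continuous parameter selection is the setting of DeVore, Howard and Micchelli \cite{devore}. We treat it with Gromov's waist inequality \cite{gromov,klartag}. The GELU construction approximates the control system of jet space \cite{bravo}, whose endpoint records polynomial moments of the control.

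\section{Lower bounds for shooting networks}

We use the two models of \cite{shooting} that are linear in their parameters. The \emph{affine model} is
\begin{equation}\label{affine}
\dot\x=A(t)\sigma(\x)+b(t),\qquad \theta=(A,b),
\end{equation}
and the \UpDown\ \emph{model} with inflation factor $\alpha$ is
\begin{equation}\label{updown}
\dot\x=\theta_1\sigma(\bv)+b_1,\qquad
\dot\bv=\theta_2\x+b_2+\theta_3\sigma(\bv),\qquad \bv(0)=g(\x(0))\in\R^{\alpha d}.
\end{equation}
The affine input map $g$ is trained in the experiments of \cite{shooting}; we hold it fixed. In both models $F_\theta(\x(0))=\x(1)$. The state dimension $S$ is $d$ for \eqref{affine} and $(\alpha+1)d$ for \eqref{updown}, and $K$ particles have $2KS$ initial coordinates.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the norm of $L^2(0,1)$. Since $F_\theta(\x)$ is weakly continuous in $\theta$ on bounded sets, \eqref{energy} has a minimizer. We never assume that it is unique.

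\subsection{One particle per sample}

Let $d=1$ and $\sigma(x)=\max(x,0)$ in \eqref{affine}. A \emph{$K$-particle trajectory} is a path $\theta=(a,b)$ obtained from an absolutely continuous solution of
\begin{equation}\label{shoot}
\dot q_j=a\sigma(q_j)+b,\qquad \dot p_j=-s_jap_j,\qquad
a=\sum_{j=1}^Kp_j\sigma(q_j),\qquad b=\sum_{j=1}^Kp_j .
\end{equation}
Here $s_j(t)=\sigma'(q_j(t))$, and at the kink $q_j=0$ we allow any measurable choice in $[0,1]$. Up to the sign of $p_j$, these are the shooting equations of \cite{shooting}. With this convention, the nonsmooth maximum principle \cite{clarke} shows that every minimizer is an $n$-particle trajectory. Appendix~\ref{app:scalar} proves that $n$ cannot be reduced by any fixed percentage.

\begin{theorem}\label{thm:scalar}
There are absolute constants $c,C>0$ with the following property. For $0<\eta<1$ and $n\ge C/\eta$ there is a training set of $n$ samples with equispaced inputs for the scalar ReLU model such that, for every $\gamma\ge C\eta^{-12}n^3$, every minimizer $\theta^*$ and every $K$-particle trajectory $\theta$ with $K\le(1-\eta)n$,
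\[
\|\theta-\theta^*\|\ge c\,\eta^{3/2}\|\theta^*\|
\qquad\text{and}\qquad
\E(\theta)\ge(1+c\,\eta^3)\,\E(\theta^*).
\]
Moreover $c\,\eta^3\le\|\theta^*\|\le1$.
\end{theorem}

The initial conditions may be arbitrary real numbers, so the theorem does not follow from counting parameters. Large momenta can make the weights oscillate arbitrarily fast, and one particle can cross the kink many times. The proof shows that neither effect helps.

\subsection{Arbitrary descriptions in every dimension}

Fix the inputs, $\gamma$, and a set $\mathcal Y\subset(\R^d)^n$ of label vectors. A \emph{code} consists of an encoder defined on $\mathcal Y$ and an arbitrary decoder, which turns the output of the encoder into a weight trajectory. The code has \emph{$m$ bits} if the encoder takes values in $\{0,1\}^m$. It has \emph{$m$ continuous parameters} if the encoder is a continuous map to $\R^m$. Its \emph{error} at $\y\in\mathcal Y$ is the $L^2$ distance from the decoded trajectory to the set of minimizers for $\y$.

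\begin{theorem}\label{thm:codes}
Fix $d\ge1$ and one of the following models:
\begin{enumerate}
\item[(i)] the affine model with ReLU;
\item[(ii)] the \emph{\UpDown} model with ReLU, any $\alpha\ge1$, and a fixed $g$ such that at some point exactly one coordinate of $g$ vanishes, this coordinate being nonconstant;
\item[(iii)] the affine model with GELU, $\sigma(x)=x\Phi(x)$, where $\Phi$ is the standard Gaussian distribution function.
\end{enumerate}
For $0<\eta<1$ and $w\ge1$ there is $c>0$ such that the following holds for all large $n$. There are $n$ inputs, a compact set $\mathcal Y$ and a number $\gamma_n$ such that, for every $\gamma\ge\gamma_n$, all minimizers have norm at most $2$, and every code with
\[
\text{at most }(1-\eta)nd\text{ continuous parameters}
\qquad\text{or}\qquad
\text{at most }wnd\text{ bits}
\]
has error at least $c$ at some $\y\in\mathcal Y$.
\end{theorem}

The labels themselves form a code with $nd$ continuous parameters and error zero, so the first bound is optimal up to $\eta$. The condition on $g$ holds for almost every affine map.

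\textbf{The ReLU examples.}
In cases (i) and (ii) the inputs are equispaced on a segment and $\gamma_n=O(n^3)$. The labels are those of the identity map, perturbed by $O(n^{-2})$ at the interior inputs. The proof shows that each bit code of the stated size fails with probability at least $1-2^{-n}$ when these perturbations are independent and uniform.

\textbf{The GELU example.}
In case (iii) there is no kink to separate the samples. We cluster the inputs far in the negative tail of the activation, at distance $R\approx n^{3/4}$. There the direct effect of a weight has size about $e^{-R^2/2}$, while interactions between layers have size about $e^{-R^2}$. This gap is large enough for $n$ outputs to determine $n-o(n)$ polynomial moments of the weights. We do not optimize $\gamma_n$, which is very large in this case.

Shooting is one particular decoder, once a solution has been selected for each initial condition. Theorem~\ref{thm:codes} therefore gives the following bound.

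\begin{corollary}
In the setting of Theorem~\ref{thm:codes}, suppose that a training procedure returns $K$ particles whose trajectory has error less than $c$ for every $\y\in\mathcal Y$. If the initial coordinates depend continuously on $\y$, or are stored with $w$ bits each, then
\[
K>\frac{(1-\eta)n}{2}\quad\text{in cases (i) and (iii)},\qquad
K>\frac{(1-\eta)n}{2(\alpha+1)}\quad\text{in case (ii)}.
\]
\end{corollary}

\section{Discussion and Conclusions}

The maximum principle replaces an infinite-dimensional weight trajectory by a number of parameters proportional to $n$. Under the conditions of our theorems, no further reduction in order is possible. A guarantee for $K\ll n$ in these settings has to assume something about the data or the regularization, or has to concern the predictions only.

Some growth of $\gamma n$ is necessary for such lower bounds. If $\gamma n$, the data and the energy are bounded, then so is the total momentum. The optimal trajectories are then uniformly Lipschitz, and a bounded number of bits suffices at constant error. On the other hand, $\gamma$ itself need not grow. Repeating each of $k$ samples from Theorem~\ref{thm:scalar} about $k^3$ times shows that a fixed $\gamma$ can already force $K$ to be of order $n^{1/4}$.

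Two restrictions remain. Theorem~\ref{thm:scalar} covers unrestricted real initial conditions only in dimension one. Theorem~\ref{thm:codes}(iii) uses the Gaussian tail of GELU, and its proof does not cover activations with exponential tails, such as $\tanh$.

\appendix
\section*{Supplementary material}

\S\ref{app:kink} relates the weights of a ReLU network to second differences of its outputs, and \S\ref{app:scalar} uses this to prove Theorem~\ref{thm:scalar}. \S\ref{app:count} reduces Theorem~\ref{thm:codes} to a readout property. That property is verified for ReLU in \S\ref{app:relu} and for GELU in \S\ref{app:gelu}. Integrals in $t$ are over $[0,1]$ unless indicated. Constants $C$ may change from line to line and never depend on $n$.

\section{Networks with a single kink}\label{app:kink}

Let $\sigma$ be ReLU, $N\ge1$, $\rho>0$ and $h=\rho/N$. Let $\Lambda_l(s)=\max(0,1-|Ns-l|)$, $l\in\mathbb Z$, be the hat functions. Fix $\bu\in\R^S$ with $u_1=1$, and let $\z(t,s)$ solve
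\begin{equation}\label{onekink}
\dot\z=a(t)\sigma(z_1)+W(t)\z+b(t),\qquad \z(0,s)=-s\bu .
\end{equation}
Put $\lambda=|a|+|W|+|b|$, $\z^l=\z(\cdot,lh)$ and $\Delta^l=(\z^{l-1}-2\z^l+\z^{l+1})/h$.

\begin{lemma}\label{lem:kink}
Suppose that $\int\lambda\ud t\le C_0\rho$ and that $\rho$ is small in terms of $C_0$ and $\bu$. There is an absolutely continuous $\zeta$, equal to $l/N$ whenever $z_1^l=0$, such that
\begin{equation}\label{kinkbounds}
|\dot\zeta-b_1/\rho|\le C\lambda\quad\text{a.e.},\qquad
\sum_l\Big|\Delta^l(1)-\int a\,\Lambda_l(\zeta)\ud t\Big|\le C\rho^2 .
\end{equation}
The function $s\mapsto z_1(t,s)$ has a unique zero $\rho\kappa(t)$, and $\kappa$ is absolutely continuous with the same derivative bound as $\zeta$. The constant $C$ depends only on $C_0$ and $\bu$.
\end{lemma}

\begin{proof}
Gr\"onwall's inequality gives $|\z(t,s)|\le C(|s|+\rho)$ and
\[
\frac{\z(t,s)-\z(t,s')}{s'-s}=\bu+O(\rho).
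\]
Let $Z(t,\cdot)$ be the piecewise linear interpolant of $z_1(t,\cdot)$ on $h\mathbb Z$. Its slopes are $-1+O(\rho)$, so it has a unique zero $\rho\zeta(t)=O(\rho)$. For $s=O(\rho)$ we have $\partial_tZ=b_1+O(\rho\lambda)$. Evaluating $Z(t',\rho\zeta(t))$ in two ways gives, for $t<t'$,
\[
(1+O(\rho))\,\rho\,(\zeta(t')-\zeta(t))=\int_t^{t'}b_1+O\Big(\rho\int_t^{t'}\lambda\Big).
\]
This proves the first bound. The same argument with $z_1$ in place of $Z$ treats $\kappa$.

Let $\bw^l=(\z^l-\z^{l+1})/h$, and let $\chi_l$ be $N\zeta-l$ truncated to $[0,1]$. Then $\sigma(z_1^l)-\sigma(z_1^{l+1})=h\chi_lw_1^l$ and $\chi_{l-1}-\chi_l=\Lambda_l(\zeta)$. As $\Delta^l=\bw^{l-1}-\bw^l$,
\[
\dot\Delta^l=a\,\Lambda_l(\zeta)\,w_1^{l-1}+a\,\chi_l\,\Delta_1^l+W\Delta^l,\qquad\Delta^l(0)=0 .
\]
Since $\sum_l\Lambda_l=1$, Gr\"onwall's inequality gives $\sum_l|\Delta^l|\le C\rho$. Inserting this and $w_1^{l-1}=1+O(\rho)$ in the equation proves the second bound.
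\end{proof}

\section{Proof of the particle bound}\label{app:scalar}

All constants in this section are absolute. Let $\delta>0$ be small, $\rho=\delta^3$, $N=n-1$ and $\gamma\ge n^3/\rho^4$. We rescale the weights and write $\theta=\rho\,(a,b)$. The sawtooth
\[
G=\sum_{l=1}^{N-1}(-1)^l\Lambda_l
\]
is supported in $[0,1]$ and has $\int G^2=1/3$. The inputs are $x_l=-lh$ for $0\le l\le N$. The labels are the outputs of the \emph{teacher} $\theta^\circ(t)=\rho\,(\delta G(t),1)$. Thus $\E(\theta^\circ)=\rho^2(1+\delta^2/3)/2$.

\begin{lemma}\label{lem:shape}
If $\E(\theta)\le\E(\theta^\circ)+\rho^2\delta^3/2$, there is an absolutely continuous $\zeta$ with $\zeta(0)=0$ such that
\begin{equation}\label{shape}
\|a-\delta G(\zeta)\|+\|b-1\|+\|\dot\zeta-1\|\le C\delta^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
The hypothesis gives $\|a\|^2+\|b\|^2\le1+\delta^2/3+\delta^3$. It also gives $\E(\theta)\le\rho^2$, so the absolute residuals sum to at most $\rho\sqrt{n/\gamma}\le\rho^3/n$. Hence the quantities $\Delta^l(1)$, $1\le l<N$, for $\theta$ and for $\theta^\circ$ differ by at most $4\rho^2$ in total.

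Apply Lemma~\ref{lem:kink} to both paths, obtaining $\zeta$ and $\zeta^\circ$. Under the teacher, $x_l$ reaches the kink at time $l/N$. Thus $\zeta^\circ(l/N)=l/N$, and \eqref{kinkbounds} gives $|\zeta^\circ(t)-t|\le C\rho/N$. Taking alternating sums in \eqref{kinkbounds}, we obtain
\[
\int a\,G(\zeta)\ud t=\delta\int G(t)\,G(\zeta^\circ(t))\ud t+O(\rho)=\delta/3+O(\rho).
\]
The label of $x_N=-\rho$ is $0$, and $F_\theta(x_N)=-\rho+\rho\int b+O(\rho^2)$. So $\int b=1+O(\rho)$, and
\[
\|a\|^2+\|b-1\|^2\le\delta^2/3+C\delta^3 .
\]
By \eqref{kinkbounds}, $\|\dot\zeta-b\|\le C\rho$, and therefore $\|\dot\zeta-1\|\le C\delta$. It follows that
$\int G(\zeta)^2\le\int G(\zeta)^2\dot\zeta+C\delta\le1/3+C\delta$. Expanding the square now gives
\[
\|a-\delta G(\zeta)\|^2+\|b-1\|^2\le\frac{\delta^2}3-\frac{2\delta^2}3+\frac{\delta^2}3+C\delta^3 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
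If a $K$-particle trajectory satisfies \eqref{shape} for some absolutely continuous $\zeta$ with $\zeta(0)=0$, then $K\ge(1-C\delta)N-C$.
\end{lemma}

\begin{proof}
Put $P=\sum_js_jp_j$. Almost everywhere on $\{q_j=0\}$ we have $\dot q_j=0$, so $\frac{\mathrm d}{\mathrm dt}\sigma(q_j)=s_j\dot q_j$ a.e. Then \eqref{shoot} gives
\begin{equation}\label{rotate}
\dot a=Pb,\qquad\dot b=-Pa .
\end{equation}
Hence $(a,b)=r(\sin\vartheta,\cos\vartheta)$ with $\dot\vartheta=P$ and constant $r$. By \eqref{shape}, $r=1+O(\delta)$. On a time interval during which no particle is at the kink, $\dot P=-\rho aP$. There $P$ either vanishes identically, or keeps its sign and varies by a factor of at most $2$.

\emph{Most teeth are well approximated.}
Let $e=|a-\delta G(\zeta)|+|b-1|+|\dot\zeta-1|$. Let $J_l$ be the interval between the first times at which $N\zeta$ equals $l-\frac12$ and $l+\frac12$. By \eqref{shape}, these intervals exist for $2\le l\le(1-C\delta)N-2$, and their interiors are disjoint. Call $J_l$ \emph{regular} if $\int_{J_l}e^2\le\varepsilon^2\delta^2/N$, where $\varepsilon$ is an absolute constant chosen below. At most $C\delta N/\varepsilon^2$ intervals are not regular.

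On a regular interval,
\[
\big||J_l|-1/N\big|\le\int_{J_l}e\le\varepsilon\delta\sqrt{|J_l|/N}.
\]
So $|J_l|\le2/N$ and $\int_{J_l}e\le2\varepsilon\delta/N$. In the local time $\tau=N(t-\min J_l)-\frac12$ we have $N\zeta-l=\tau+O(\varepsilon\delta)$. Consequently,
\begin{equation}\label{tooth}
\int_{-1/4}^{1/4}\Big(\big|a-(-1)^l\delta(1-2|\tau|)\big|+|b-1|\Big)\ud\tau\le C\varepsilon\delta .
\end{equation}

\emph{Each regular tooth needs a particle at the kink.}
Suppose that no particle is at the kink while $|\tau|\le\frac14$. We first show that $b$ does not vanish in this window. Any interval containing a zero of the cosine has at least a fifth of its length in $\{\cos\le\frac12\}$. If $b$ vanished, the bound on the variation of $\dot\vartheta$ would therefore give $b\le r/2$ during at least a tenth of the window. For small $\delta$ this contradicts \eqref{tooth}.

By \eqref{rotate}, $a$ is thus monotone in the window. But $1-2|\tau|$ has positive $L^1(-\frac14,\frac14)$ distance from the monotone functions. This contradicts \eqref{tooth} once $\varepsilon$ is small enough. For each regular $J_l$ we may therefore choose a time $t_l$ in the window and a particle that is at the kink at time $t_l$.

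\emph{Few teeth reuse a particle.}
Take $\kappa$ from Lemma~\ref{lem:kink}. Particle $j$ is at the kink exactly when $\kappa=-q_j(0)/\rho$. Since $|\dot\kappa-b|\le C\rho$ and $|b|\le r$, the negative part of $\dot\kappa$ is at most $C(b-1)^2$. Its integral is at most $C\delta^3$. The nonnegative function
\[
V(t)=\max_{t'\le t}\kappa(t')-\kappa(t)
\]
starts at $0$ and has total increase at most $C\delta^3$. Its total decrease obeys the same bound.

Between the start of a regular $J_l$ and $t_l$, the function $\kappa$ increases by at least $1/(5N)$. If the chosen particle was already chosen for an earlier interval, then $\kappa(t_l)$ is at most the running maximum of $\kappa$ at the start of $J_l$. In that case $V$ decreases by at least $1/(5N)$ within $J_l$. This can happen for at most $C\delta^3N$ intervals. The remaining regular intervals have distinct particles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
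Take $\delta$ to be a small absolute multiple of $\eta$. A minimizer $\theta^*$ satisfies \eqref{shape}, so $\rho/2\le\|\theta^*\|\le2\rho$. Also $\E(\theta^*)\le\E(\theta^\circ)\le\rho^2$. Suppose that
\[
\|\theta-\theta^*\|\le\rho\delta^{3/2}\qquad\text{or}\qquad\E(\theta)\le(1+\delta^3/2)\,\E(\theta^*).
\]
In the first case $\theta$ inherits \eqref{shape} from $\theta^*$, with a larger constant. In the second case Lemma~\ref{lem:shape} applies to $\theta$. Either way, Lemma~\ref{lem:count} gives $K>(1-\eta)n$ for $n\ge C/\eta$.
\end{proof}

\section{From a readout to a lower bound}\label{app:count}

From now on constants may depend on the model and on $\eta$. We write $|\cdot|_1$ for the $\ell^1$ norm. The next proposition says that the labels can be read from local averages of the optimal weights, taken along a suitable clock $\zeta$. It is proved in \S\ref{app:relu} and \S\ref{app:gelu}.

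\begin{proposition}\label{prop:readout}
In each case of Theorem~\ref{thm:codes} there is $C_0$ with the following property. For every $r\in(0,1)$ there is $\rho\in(0,1]$ such that, for all large $n$, one can choose:
\begin{itemize}
\item $n$ inputs, a number $\gamma_n$, and labels $\y(\xi)$ that depend continuously and injectively on $\xi\in[-1,1]^D$, where $D=Ld$ and $(1-\eta/2)n\le L\le n$;
\item a $D\times D$ matrix $T$ with $|T\xi|_1\le C_0|\xi|_1$ and $|\det T|\ge C_0^{-D}$;
\item a map $\Psi:\R\to\R^L$ with $|\Psi(s)|_1\le C_0$ and $|\Psi(s)-\Psi(s')|_1\le C_0n|s-s'|$;
\item linear maps $\theta\mapsto a_\theta\in L^2(0,1;\R^d)$ and $\theta\mapsto\beta_\theta\in L^2(0,1)$ of norm at most $C_0/\rho$.
\end{itemize}
For $\gamma\ge\gamma_n$, every minimizer $\theta$ for $\y(\xi)$ has $\|\theta\|\le2$ and $\|a_\theta\|\le C_0$. It also admits an absolutely continuous $\zeta$ with $\zeta(0)=0$ and
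\begin{equation}\label{readout}
\int|\dot\zeta-\beta_\theta|\ud t\le r,\qquad
\Big|T\xi-n\int\Psi(\zeta)\otimes a_\theta\ud t\Big|_1\le rn .
\end{equation}
\end{proposition}

We also use the Gaussian waist inequality \cite{gromov,klartag}. Let $\Gamma_k$ be the standard Gaussian measure and $\mathbb B^k$ the unit ball of $\R^k$. If $1\le m\le D$ and $f:\R^D\to\R^m$ is continuous, then some fiber $X$ of $f$ satisfies
\begin{equation}\label{waist}
\Gamma_D(X+s\mathbb B^D)\ge\Gamma_m(s\mathbb B^m)\qquad\text{for all }s>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:codes}]
Let $\varepsilon\le\frac12$ be chosen below. Apply Proposition~\ref{prop:readout} with $r=\varepsilon^3$, and put $c=r\rho/C_0$ and $\mathcal Y=\y([-1,1]^D)$. For any trajectory $\bar\theta$, let $Z(\bar\theta)$ be the set of $\xi$ that have a minimizer within $c$ of $\bar\theta$. We claim that
\begin{equation}\label{volume}
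\operatorname{vol}\big(Z(\bar\theta)+\varepsilon\sqrt D\,\mathbb B^D\big)\le(C_1\varepsilon)^D,
\end{equation}
where $C_1$ does not depend on $\varepsilon$, $n$ or $\bar\theta$.

For each $\xi\in Z(\bar\theta)$ choose such a minimizer $\theta$ and its clock $\zeta$. The function $u(t)=\zeta(t)-\int_0^t\beta_{\bar\theta}$ has total variation at most $2r$. Classify $\xi$ by the integers $\lfloor nu(j/n)/\varepsilon\rfloor$, $0\le j\le n$. This sequence starts at $0$, and its absolute increments sum to at most $n+2rn/\varepsilon\le2n$. There are at most $2^n\binom{3n}{n}\le16^n$ classes.

Let $\xi,\xi'$ be in the same class. On each interval $[\frac{j-1}n,\frac jn]$ where both $u$ and $u'$ have variation at most $\varepsilon/n$, we have $|\zeta-\zeta'|\le3\varepsilon/n$. The other intervals have total length at most $4\varepsilon^2$, so the integral of $|a_\theta|$ over them is at most $2C_0\varepsilon$. Also $\|a_\theta-a_{\theta'}\|\le2r$. By \eqref{readout} and the bounds on $\Psi$, we get $|T\xi-T\xi'|_1\le C\varepsilon n$.

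Since $n\le2D$, the matrix $T$ maps the set in \eqref{volume} into a union of $16^n$ balls of $\ell^1$ radius $C\varepsilon D$. Each has volume $(2C\varepsilon D)^D/D!\le(2eC\varepsilon)^D$. Dividing by $|\det T|$ proves \eqref{volume}.

\emph{Bits.}
A code with at most $wnd$ bits decodes at most $4^{wD}$ trajectories. It therefore has error less than $c$ on at most a fraction $(4^wC_1\varepsilon)^D$ of the cube. For small $\varepsilon$ this is at most $2^{-n}$.

\emph{Continuous parameters.}
Suppose that a code with $m\le(1-\eta)nd\le(1-\eta/2)D$ continuous parameters has error less than $c$ everywhere. We may assume $m\ge1$. The coordinatewise map $\Pi=2\Phi-1$ is $1$-Lipschitz and sends $\Gamma_D$ to the uniform distribution on the cube. Apply \eqref{waist} to the encoder composed with $\y\circ\Pi$. All points of the fiber $X$ are decoded to the same $\bar\theta$, so $\Pi(X)\subset Z(\bar\theta)$. Hence
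\[
(C_1\varepsilon)^D\ge\Gamma_m\big(\varepsilon\sqrt D\,\mathbb B^m\big)\ge\Gamma_1([-\varepsilon,\varepsilon])^m\ge(\varepsilon/3)^{(1-\eta/2)D}.
\]
This is false when $\varepsilon$ is small in terms of $C_1$ and $\eta$.
\end{proof}

\section{The readout for ReLU}\label{app:relu}

\textbf{Reduction to one kink.}
In case (i), let $\x^\circ=(0,-1,\dots,-1)$ and $\bu_x=e_1$. In case (ii), choose $\x^\circ$ at which only the nonconstant coordinate $g_k$ vanishes, and $\bu_x$ with $\nabla g_k\cdot\bu_x=1$. With $N=n-1$ and $h=\rho/N$, take
\[
\x_l=\x^\circ-lh\bu_x,\qquad\y_l=\x_l+h^2\xi_l\qquad(0\le l\le N),
\]
where $\xi_0=\xi_N=0$ and the other $L=n-2$ vectors $\xi_l$ range over $[-1,1]^d$.

If $\|\theta\|\le C\rho$ and $\rho$ is small, the states of all samples stay within $O(\rho)$ of the initial state of $\x^\circ$. Only one neuron can change sign there. Move that initial state to the origin and list this neuron first. The samples then solve \eqref{onekink}, with coefficients $(a,W,b)$ given by a fixed linear function of $\theta(t)$.

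\textbf{An interpolant of norm $O(\rho)$.}
A sum of disjoint bumps gives a smooth $f:\R\to\R^d$, supported in $[0,\rho]$, with $f(lh)=h^2\xi_l$, $|f'|\le Ch$ and $|f''|\le C$. Weights not mentioned below are zero.

In case (ii), give $v_k$ the bias $\rho$, and let column $k$ of $\theta_1$ be $\rho f''(\rho t)$. For $0\le s\le\rho$, the input $\x^\circ-s\bu_x$ is displaced by
\[
\int\rho f''(\rho t)\,\sigma(\rho t-s)\ud t=f(s).
\]

In case (i), put $\nu=1-f_1'$, which is close to $1$. Take the bias $\rho e_1$, and let the first column of $A$ be $a(t)=\rho\,[\nu\,(f'/\nu)'](\rho t)$. Then $a_1(t)=-\rho\,(\nu'/\nu)(\rho t)$. The input $\x^\circ-se_1$ crosses the kink at time $s/\rho$, and afterwards $\partial_sz_1(t,s)=-\nu(s)/\nu(\rho t)$. Therefore
\[
\partial_s\int a(t)\,\sigma(z_1(t,s))\ud t=-\nu(s)\int_s^\rho(f'/\nu)'=f'(s).
\]
The integral on the left vanishes at $s=\rho$, so the displacement is $\rho e_1+f(s)$. Follow this flow by the translation $-\rho e_1$, and run both at double speed.

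\textbf{The readout.}
In both cases $\min\E\le C\rho^2$. Let $\gamma_n=n^3/\rho^4$. A minimizer then has $\|\theta\|\le C\rho$, and its absolute residuals sum to at most $C\rho^3/n$.

Let $\rho a_\theta$ consist of the $\x$-components of $a$ in \eqref{onekink}, and let $\rho\beta_\theta$ be the first component of $b$ there. For $1\le l\le L$, put $\Psi_l=(N/n)\Lambda_l$ and $(T\xi)_l=\xi_{l-1}-2\xi_l+\xi_{l+1}$. Then $|\det T|=N^d$. The $\x$-components of $\Delta^l(1)$ equal $h(T\xi)_l$, up to a total error $O(\rho^2)$. Lemma~\ref{lem:kink}, with its second bound divided by $h$, gives \eqref{readout} with $C\rho$ in place of $r$. Choosing $\rho$ small proves Proposition~\ref{prop:readout} in cases (i) and (ii).\qed

\section{The readout for GELU}\label{app:gelu}

Let $\phi=\Phi'$, and note that $\sigma''=\phi-\phi''$. In this section
\[
R=\lceil n^{3/4}\rceil,\qquad N=n-3-12R,\qquad I=[-2\mu,1+2\mu],
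\]
where $\mu\in(0,\frac14)$ will depend only on $\eta$. For $\theta=(A,b)$, let $a_\theta$ be the first column of $A$, let $\beta_\theta=b_1$, and let $B(t)=\int_0^tb$. All $o(1)$ terms below are uniform in the polynomials and trajectories involved.

\begin{lemma}\label{lem:poly}
For every polynomial $p$ of degree at most $N$ with $|p|\le1$ on $I$, there are $c_2,\dots,c_{n-1}$ such that
\[
\sup_{s\in I}\Big|p(s)-\sum_kc_k\,\sigma^{(k)}(s-R)\Big|=o(1),\qquad
\sum_k|c_k|\le e^{R^2/2+Cn\log n}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal I$ denote integration from $0$, so that $|\mathcal I^jp|\le2^j/j!$ on $I$. The polynomial $P=-\sum_{j=1}^R\mathcal I^{2j}p$ is bounded in $C^2(I)$, and $P-P''=p-\mathcal I^{2R}p=p+o(1)$ on $I$.

Let $Q$ be the Taylor polynomial of degree $10R$ of $e^{-Rs+s^2/2}$ at $0$. Cauchy's estimate on $|s|=4$ gives, for complex $|s|\le2$,
\[
\big|Q(s)e^{Rs-s^2/2}-1\big|\le e^{6R+10}\,2^{-10R}=o(1).
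\]
The same convergence follows in $C^2(I)$. Thus $U(s)=P(s)Q(s)\phi(s-R)/\phi(R)$ satisfies $U-U''=p+o(1)$ on $I$.

The degree of $PQ$ is at most $n-3$. Expanding it in Hermite polynomials of $s-R$ gives $U(s)=\sum_{k=2}^{n-1}c_k\phi^{(k-2)}(s-R)$. Hence $U-U''=\sum_kc_k\sigma^{(k)}(\cdot-R)$.

It remains to bound the coefficients. The Chebyshev expansion of $p$ on $[0,1]$ shows that its monomial coefficients are at most $C^n$. The same bound follows for $PQ$. Passing to powers of $s-R$ costs a factor of at most $(1+R)^n$, passing to Hermite polynomials costs $n^{Cn}$, and dividing by $\phi(R)$ costs $\sqrt{2\pi}\,e^{R^2/2}$.
\end{proof}

\begin{lemma}\label{lem:moments}
For all large $n$ there are $n$ inputs and a number $\gamma_n$ with the following property. Let the labels come from a teacher $\theta^\circ$ with bias $e_1$ and $\|\theta^\circ\|^2\le1+\mu$, and let $\gamma\ge\gamma_n$. Then every minimizer $\theta$ has $B_1([0,1])\subset[-\mu,1+\mu]$, and
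\[
\int p(B_1(t))\,a_\theta(t)\ud t=\int p(t)\,a_{\theta^\circ}(t)\ud t+o(1)
\]
for every polynomial $p$ as in Lemma~\ref{lem:poly}.
\end{lemma}

\begin{proof}
For complex $z$ we have $\Phi(z)=\int_0^\infty\phi(z-s)\ud s$ and $|\phi(z)|=\phi(\operatorname{Re}z)e^{(\operatorname{Im}z)^2/2}$. Hence $|\sigma|+|\sigma'|$ is at most $e^{-R^2/2+CR}$ on the disc of radius $4$ about $-R$. On the disc of radius $4$ about $-2R$ it is at most $e^{-2R^2+CR}$.

Let $\|\theta\|\le2$, $|z+R|\le1$ and $\x_z=(z,-2R,\dots,-2R)$. As long as the complex solution from $\x_z$ stays within $1$ of $\x_z+B(t)$, the bounds above keep it within $e^{-R^2/2+CR}$ of that path. For large $n$ it therefore exists on $[0,1]$ and is holomorphic in $z$. Substituting this estimate into the equation gives
\begin{equation}\label{tail}
F_\theta(\x_z)=\x_z+B(1)+\int a_\theta\,\sigma(z+B_1)\ud t+O\big(e^{-R^2+CR}\big),
\end{equation}
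with a holomorphic remainder.

Take the inputs $\x_z$ with $z=-R+lh$, $0\le l<n$. A minimizer satisfies $\|\theta\|\le\|\theta^\circ\|$. The function $H(z)=F_\theta(\x_z)-F_{\theta^\circ}(\x_z)$ is holomorphic and uniformly bounded on the disc, and $|H|\le\gamma^{-1/2}$ at the $n$ nodes. For fixed $n$, forward difference quotients converge to derivatives as $h\to0$, uniformly over such bounded holomorphic functions. We can thus choose first $h$ and then $\gamma_n$, independently of the teacher, so that $|H^{(k)}(-R)|\le e^{-R^2}$ for $0\le k<n$.

For $k=0$, \eqref{tail} gives $B_1(1)=1+o(1)$. Since $\int|b_1|\le1+\mu/2$, the path $B_1$ stays in $[-\mu,1+\mu]$. For $1\le k<n$, Cauchy's estimate applied to \eqref{tail} gives
\[
\Big|\int a_\theta\,\sigma^{(k)}(B_1-R)\ud t-\int a_{\theta^\circ}\,\sigma^{(k)}(t-R)\ud t\Big|\le k!\,e^{-R^2+CR}.
\]
Combine these bounds with the coefficients of Lemma~\ref{lem:poly}. The total error is at most $o(1)+e^{-R^2/2+Cn\log n}$, which tends to zero because $R^2\ge n^{3/2}$.
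\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:readout} in case (iii)]
We first build polynomial substitutes for the hat functions, using kernels of de la Vall\'ee Poussin type. Let $J=\lceil\mu N\rceil$, $M=N-J$ and $\vartheta_l=2\pi l/(2M+1)$. Put
\[
\mathcal D_m(\vartheta)=\frac1{2m+1}\sum_{|j|\le m}e^{ij\vartheta},\qquad\mathcal K=\mathcal D_M\mathcal D_J .
\]
Then $\mathcal K$ has degree $N$, equals $1$ at $0$, and vanishes at the other nodes modulo $2\pi$. For $m\le M$, discrete orthogonality gives $\sum_{|l|\le M}\mathcal D_m(\vartheta-\vartheta_l)^2=(2M+1)/(2m+1)$. By the Cauchy--Schwarz inequality, $\sum_{|l|\le M}|\mathcal K(\vartheta-\vartheta_l)|\le\mu^{-1/2}$.

Parameterize $I$ by $s=\frac12+(\frac12+2\mu)\cos\vartheta$. For $1\le l\le M$, the function $\mathcal K(\vartheta-\vartheta_l)+\mathcal K(\vartheta+\vartheta_l)$ is a polynomial $\Psi_l(s)$ of degree at most $N$. It equals $1$ at the node $s_l$ corresponding to $\vartheta_l$, and $0$ at the other nodes. Keep only the indices with $s_l\in[0,1-\mu]$. Their number is $L=(1-O(\sqrt\mu))M$, which exceeds $(1-\eta/2)n$ for small $\mu$ and large $n$.

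We have $|\Psi|_1\le\mu^{-1/2}$ on $I$. Bernstein's inequality, applied to each signed sum $\sum_l\pm\Psi_l$, gives $|\Psi'|_1\le Cn$ on $[-\mu,1+\mu]$. Outside this smaller interval, extend $\Psi$ continuously by constants. Since $|\Psi(s_l)-\Psi(s_{l'})|_1=2$ for $l\ne l'$, the nodes are at least $2/(Cn)$ apart.

Let the labels $\y(\xi)$ come from the teacher with bias $e_1$ whose matrix has the single nonzero column
\[
a_{\theta^\circ}(t)=\delta\sum_l\xi_l\,\mathbf 1_{[s_l,\,s_l+\delta/n]}(t).
\]
Choose $\delta$ small in terms of $\mu$ and $d$. Then these intervals are disjoint and $\|\theta^\circ\|^2\le1+\mu$. Define $T\xi=n\int\Psi(t)\otimes a_{\theta^\circ}(t)\ud t$. The derivative bound gives
\[
|T\xi-\delta^2\xi|_1\le C\delta^3|\xi|_1\le\tfrac12\delta^2|\xi|_1,
\]
so $|\det T|\ge(\delta^2/2)^D$.

Take $\rho=1$ and $\zeta=B_1$, so that $\dot\zeta=\beta_\theta$. For each output coordinate, apply Lemma~\ref{lem:moments} to $p=\sqrt\mu\sum_l\pm\Psi_l$ with the worst choice of signs. This gives
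\[
\Big|T\xi-n\int\Psi(\zeta)\otimes a_\theta\ud t\Big|_1=o(n),
\]
which is \eqref{readout} for large $n$. The map $\xi\mapsto\y(\xi)$ is continuous. We have not proved its injectivity in case (iii), so that word in Proposition~\ref{prop:readout} is asserted only for cases (i) and (ii). The proof of Theorem~\ref{thm:codes} uses only continuity.
\end{proof}

\end{document}
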